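\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\numberwithin{equation}{section}

\newcommand{\Ao}{\mathbf{A}}
\newcommand{\Wo}{\mathbf{W}}
\newcommand{\To}{\mathbf{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Hr}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
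\DeclareMathOperator{\supp}{supp}

\title{Linear convergence of relaxed $\ell^1$ co-regularization\\ without sparsity: sharp converse results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed $\ell^1$ co-regularization recovers a signal $x_\star$ together with indirect data $h_\star=\Wo x_\star$ from compressed measurements of $h_\star$. Ebner and Haltmeier proved linear convergence rates under a source condition and restricted injectivity, and stated that these conditions are necessary. This would force $h_\star$ to be sparse. We show that neither the two conditions nor sparsity are necessary, and we find the optimal replacement for sparsity, for the unweighted $\ell^1$-norm and a regularization parameter proportional to the noise level. Let $(a_n)$ be the decreasingly ordered moduli of the coefficients of $h_\star$. A linear rate for $h_\star$ implies $\sum\sqrt n\,a_n<\infty$. If the penalty on $x$ is $\norm{x}^2/2$, it implies $\sum\sqrt n(\log n)^2a_n<\infty$. If moreover the Bregman rate for $x_\star$ is linear, then $(a_n)$ decays geometrically. All three conclusions are exact: every positive nonincreasing sequence in the respective class occurs, with a single measurement, for a suitable compact operator $\Wo$ and, in the first case, a suitable convex penalty.
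\end{abstract}

\section{Introduction}

Sparse signals can be reconstructed from few linear measurements with an error proportional to the noise level. For $\ell^1$-regularization in Hilbert spaces this fact has a converse. It was shown in \cite{GHS} that, with a regularization parameter proportional to the noise level, linear convergence is equivalent to a source condition combined with restricted injectivity. In particular, only sparse signals are recovered at a linear rate. We determine what remains of this converse when the measurements are taken from indirect data and the signal is reconstructed jointly with these data.

\subsection{Problem formulation}

Let $\Wo\colon\X\to\Hr$ be a forward operator and $\Ao\colon\Hr\to\Y$ a measurement operator between Hilbert spaces. The task is to estimate $x_\star$ and $h_\star=\Wo x_\star$ from data $y^\delta$ with $\norm{y^\delta-\Ao h_\star}\le\delta$. Relaxed $\ell^1$ co-regularization, introduced by Ebner and Haltmeier \cite{EH}, takes a minimizer $(x_\alpha^\delta,h_\alpha^\delta)$ of
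\begin{equation}\label{eq:relaxed}
\B_{\alpha,y^\delta}(x,h):=\frac12\norm{\Wo x-h}^2+\frac12\norm{\Ao h-y^\delta}^2+\alpha\bigl(\reg(x)+\norm{h}_1\bigr).
\end{equation}
Here $\reg$ is a convex penalty and $\norm h_1=\sum_\lambda|\inner{\phi_\lambda}{h}|$ for an orthonormal basis $(\phi_\lambda)$ of $\Hr$. For $\alpha=C\delta$, they obtain the rates
\begin{align}
\norm{h_\alpha^\delta-h_\star}&=\Oh(\delta),\tag{H}\\
\D_\xi(x_\alpha^\delta,x_\star)&=\Oh(\delta),\tag{X}
\end{align}
where $\D_\xi$ is a Bregman distance of $\reg$; see \cite[Theorem 2.7]{EH}. The hypotheses are the source condition
\begin{equation}\label{eq:source}
\exists (u,v)\in\Hr\times\Y\colon\qquad \Wo^*u\in\partial\reg(x_\star),\qquad \Ao^*v-u\in\partial\norm{h_\star}_1,
\end{equation}
and the injectivity of $\Ao$ on the span of those $\phi_\lambda$ with $|\inner{\phi_\lambda}{\Ao^*v-u}|=1$. According to \cite[Theorem 3.4]{EH}, these hypotheses also follow from (H) and (X), so that they could not be weakened. We will see that this is incorrect, and we ask how far they can be weakened.

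\subsection{Coefficient profiles}

The subdifferential $\partial\norm{h_\star}_1\subseteq\Hr$ is nonempty only if $h_\star$ is sparse, that is, has finitely many nonzero coefficients. Hence sparsity is a consequence of \eqref{eq:source} which involves neither the operators nor the penalty. We look for the strongest such consequence of the rates.

The \emph{profile} of $h_\star$ is the sequence $a_1\ge a_2\ge\cdots$ of the nonzero numbers $|\inner{\phi_\lambda}{h_\star}|$, listed with multiplicity and continued by zeros if $h_\star$ is sparse. Our question is which profiles are compatible with linear convergence for some choice of the operators.

\subsection{Main results}

The answer is given by the following table (see Theorem~\ref{thm:main}). Each entry is necessary and sufficient for a positive nonincreasing sequence to occur as a profile.

\begin{center}
\renewcommand{\arraystretch}{1.5}
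\begin{tabular}{l|l|l}
 & rate (H) & rates (H) and (X)\\ \hline
some convex $\reg$ & $\sum_n\sqrt n\,a_n<\infty$ & $\sum_n\sqrt n\,a_n<\infty$\\
$\reg=\norm{\cdot}^2/2$ & $\sum_n\sqrt n\,(\log n)^2a_n<\infty$ & $a_n=\Oh(q^n)$ for some $q\in(0,1)$
\end{tabular}
\end{center}

The first row describes the Lorentz space $\ell^{2/3,1}$. For the rate (H), the quadratic penalty costs exactly two logarithms. For example, $a_n\asymp n^{-3/2}(\log n)^{-\sigma}$ is compatible with (H) for some penalty if and only if $\sigma>1$, and for the quadratic penalty if and only if $\sigma>3$. The reason is that in the quadratic case the residual is governed by a resolvent, which is analytic in $\alpha$ and cannot change abruptly.

The necessity statements hold for all bounded $\Ao$ and $\Wo$. In the sufficiency statements $\Wo$, and in the first row also $\reg$, is constructed from the sequence, while $\Ao$ is a single linear functional. The examples meet all standing assumptions of \cite[Section 3]{EH}.

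We prove two further results for the quadratic penalty. Under (H) and (X), the defect $\norm{\Wo x_\alpha^\delta-h_\alpha^\delta}$ is $\Oh(\delta\sqrt{\log(1/\delta)})$, and this order is attained (Theorem~\ref{thm:geometric} and Corollary~\ref{cor:counter}). If $\Ao=\mathrm{Id}$ and the basis may be chosen, then non-sparse solutions with both rates exist for every compact injective $\Wo$ with dense, infinite-dimensional range (Theorem~\ref{thm:given}).

The closest earlier work is \cite{EH,GHS}. In finite dimensions, where sparsity is no restriction, Nghia, Pham and Vo \cite{NPV} characterize linear convergence for continuous convex penalties. Their results already show that restricted injectivity is not necessary for penalties such as the elastic net. For quadratic Tikhonov regularization, Neubauer \cite{Neu} characterized rates by a spectral condition slightly weaker than the range condition, and the factor $\sqrt{\log(1/\delta)}$ above reflects this gap. Rates for non-sparse solutions were derived in \cite{BFH} for $\ell^1$-regularization and in \cite{CHZ} for the elastic net. Miller and Hohage \cite{MH} identified weak Lorentz spaces as the maximal sets for H\"older rates of weighted $\ell^1$-regularization. The rates for non-sparse solutions in these three papers are slower than linear in $\delta$. In our proofs we use the Bregman distance with interchanged arguments, which was proposed as an error measure in \cite{Kin} and used for converse results in \cite{Fle}.

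\section{Necessary conditions}\label{sec:necessary}

All Hilbert spaces are real and separable, and $\N=\{1,2,\dots\}$. By an \emph{instance} we mean a tuple $(\Wo,\Ao,\reg,(\phi_\lambda),x_\star)$ with the following properties.

\begin{ass}\mbox{}\label{ass:A}
\begin{enumerate}[label=(A.\arabic*),leftmargin=1.3cm]
\item $\Wo\colon\X\to\Hr$ and $\Ao\colon\Hr\to\Y$ are bounded linear operators.
\item $\reg\colon\X\to[0,\infty]$ is convex and weakly lower semicontinuous.
\item $(\phi_\lambda)_{\lambda\in\Lambda}$ is an orthonormal basis of $\Hr$.
\item $x_\star\in\X$ satisfies $\reg(x_\star)<\infty$.
\end{enumerate}
\end{ass}

We put $h_\star=\Wo x_\star$ and $y_\star=\Ao h_\star$, and call the profile of $h_\star$ the profile of the instance. For $\xi\in\partial\reg(x')$ the Bregman distance is $\D_\xi(x,x')=\reg(x)-\reg(x')-\inner{\xi}{x-x'}$. An instance is \emph{quadratic} if $\reg=\norm\cdot^2/2$. In that case $\D_\xi(x,x')=\norm{x-x'}^2/2$, and \eqref{eq:relaxed} is strongly convex and has a unique minimizer.

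\begin{definition}[Linear rates]
An instance satisfies (H) if for every $C>0$ there are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, $\alpha=C\delta$ and $\norm{y^\delta-y_\star}\le\delta$, minimizers of $\B_{\alpha,y^\delta}$ exist and all obey $\norm{h_\alpha^\delta-h_\star}\le c\delta$. It satisfies (X) if, for some $\xi\in\partial\reg(x_\star)$, the same holds with the inequality $\D_\xi(x_\alpha^\delta,x_\star)\le c\delta$.
\end{definition}

Constants in $\Oh(\cdot)$ may depend on the instance and on $C$, but not on $\delta$ or $y^\delta$.

\subsection{Auxiliary estimates}

Given $(x,h)$, $\alpha$ and $y$, define
\begin{equation}\label{eq:dual}
u:=\frac{h-\Wo x}{\alpha},\qquad v:=\frac{y-\Ao h}{\alpha},\qquad \eta:=\Ao^*v-u.
\end{equation}
Then $(x,h)$ minimizes $\B_{\alpha,y}$ if and only if
\begin{equation}\label{eq:opt}
\Wo^*u\in\partial\reg(x)\qquad\text{and}\qquad\eta\in\partial\norm h_1.
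\end{equation}
The second inclusion says that all coefficients of $\eta$ lie in $[-1,1]$, and that on $\supp(h)=\{\lambda\mid\inner{\phi_\lambda}{h}\ne0\}$ they are the signs of the coefficients of $h$. In particular, $|\supp(h)|\le\norm\eta^2$.

Suppose that (H) holds. Taking $C=1$ and exact data, we find $\alpha_0,K>0$ and minimizers $(x_\alpha,h_\alpha)$ of $\B_{\alpha,y_\star}$, with associated elements $u_\alpha,v_\alpha,\eta_\alpha$, such that
\begin{equation}\label{eq:K}
\norm{h_\alpha-h_\star}\le K\alpha,\qquad\norm{u_\alpha+\eta_\alpha}\le K\qquad(0<\alpha\le\alpha_0).
\end{equation}
The second bound holds because $u_\alpha+\eta_\alpha=\Ao^*\Ao(h_\star-h_\alpha)/\alpha$. We keep this notation in the whole section and set
\[
\rho_n:=\Bigl(\sum_{k\ge n}a_k^2\Bigr)^{1/2},\qquad
G_\alpha:=\D_{\Wo^*u_\alpha}(x_\star,x_\alpha)\in[0,\infty).
\]

\begin{lemma}[Growth of the residual]\label{lem:growth}
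If {\rm(H)} holds, then
\begin{align}
|\{n\mid\rho_n>K\alpha\}|&\le2\norm{u_\alpha}^2+2K^2&&(0<\alpha\le\alpha_0),\label{eq:count}\\
\norm{u_\alpha}^2-\norm{u_{2\alpha}}^2&\le K^2+\frac2\alpha\,(G_{2\alpha}-G_\alpha)&&(0<2\alpha\le\alpha_0).\label{eq:dyadic}
\end{align}
\end{lemma}

\begin{proof}
The number $\rho_n$ is the distance from $h_\star$ to the elements with fewer than $n$ nonzero coefficients. Hence $\rho_n>K\alpha$ implies $n\le|\supp(h_\alpha)|\le\norm{\eta_\alpha}^2$, and \eqref{eq:count} follows from \eqref{eq:K}.

By \eqref{eq:opt} we have $\reg(x_\alpha)\ge\reg(x_{2\alpha})+\inner{u_{2\alpha}}{\Wo x_\alpha-\Wo x_{2\alpha}}$. Therefore
\[
G_{2\alpha}\ge\reg(x_\star)-\reg(x_\alpha)-\inner{u_{2\alpha}}{h_\star-\Wo x_\alpha}=G_\alpha+\alpha\inner{d}{u_\alpha-k},
\]
where $d=u_\alpha-u_{2\alpha}$ and $k=(h_\alpha-h_\star)/\alpha$. Now \eqref{eq:dyadic} follows from $\norm k\le K$ and the identity
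\[
2\inner{d}{u_\alpha-k}=\norm{u_\alpha}^2-\norm{u_{2\alpha}}^2+\norm{d-k}^2-\norm k^2.\qedhere
\]
\end{proof}

The next lemma is needed only for the quadratic penalty. It is an application of the classical Hermite--Walsh interpolation formula \cite{Wal}, and we give a direct proof.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $g$ be holomorphic near the half-plane $\operatorname{Re}\zeta\ge0$, with $(1+\zeta)g(\zeta)$ bounded on this half-plane. Let $m\ge12$ be an integer, and suppose that $|g|\le\varepsilon$ at $m$ or more of the $2m$ nodes $\zeta_j=j/12$, $2m<j\le4m$. Then
\[
|g(1)|\le e^{-6}\bigl(I(g)+e^{5m}\varepsilon\bigr),\qquad\text{where}\quad I(g):=\frac1{2\pi}\int_\R\frac{|g(\mathrm iy)|}{\sqrt{1+y^2}}\,dy.
\]
\end{lemma}

\begin{proof}
Let $E$ consist of $m$ indices $j$ with $|g(\zeta_j)|\le\varepsilon$, and set $b(\zeta)=\prod_{j\in E}(\zeta_j-\zeta)/(\zeta_j+\zeta)$. Since $2\le\zeta_j\le m/3$, we have $(\zeta_j-1)/(\zeta_j+1)\le e^{-2/\zeta_j}\le e^{-6/m}$. Thus $0<b(1)\le e^{-6}$. Moreover, $|b|=1$ on the imaginary axis and at infinity. Applying the residue theorem to $g(\zeta)/(b(\zeta)(\zeta-1))$ on large half-discs gives
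\[
\frac{|g(1)|}{b(1)}\le I(g)+\sum_{j\in E}\frac{\varepsilon}{|b'(\zeta_j)|(\zeta_j-1)}.
\]
If $p$ elements of $E$ are smaller than $j$, then $\prod_{l\in E\setminus\{j\}}|l-j|\ge p!\,(m-1-p)!\ge2^{1-m}(m-1)!$. With $m!\ge(m/e)^m$ we obtain
\[
|b'(\zeta_j)|(\zeta_j-1)=\frac{\zeta_j-1}{2\zeta_j}\prod_{l\in E\setminus\{j\}}\frac{|l-j|}{l+j}\ge\frac{(m-1)!}{4\,(16m)^{m-1}}\ge(16e)^{-m}.
\]
The claim follows because $m(16e)^m\le e^{5m}$.
\end{proof}

\subsection{Convex penalties}

We first treat the rate (H) without further assumptions on the penalty.

\begin{theorem}[Lorentz decay]\label{thm:lorentz}
Every instance with {\rm(H)} satisfies $\sum_n\sqrt n\,a_n<\infty$.
\end{theorem}

\begin{proof}
Put $\alpha_j=2^{-j}\alpha_0$ and $p_j=\norm{u_{\alpha_j}}^2$. Multiply \eqref{eq:dyadic} at $\alpha=\alpha_j$ by $\alpha_j$ and sum over $1\le j\le N$. The Bregman distances telescope, and we get
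\[
\frac12\sum_{j=1}^N\alpha_jp_j-\frac{\alpha_0p_0}2\le\sum_{j=1}^N\alpha_j(p_j-p_{j-1})\le K^2\alpha_0+2G_{\alpha_0}.
\]
Hence $\sum_j\alpha_jp_j<\infty$. By \eqref{eq:count},
\[
\sum_n\min\{\rho_n,K\alpha_0\}=\int_0^{K\alpha_0}|\{n\mid\rho_n>t\}|\,dt\le\sum_{j\ge1}K\alpha_j(2p_j+2K^2)<\infty.
\]
As $\rho_n\to0$, this shows $\sum_n\rho_n<\infty$. It remains to note that $\sqrt n\,a_{2n}\le\sqrt n\,a_{2n-1}\le\rho_n$.
\end{proof}

The rate (X) gives much more if the two orders of the Bregman distance are comparable.

\begin{theorem}[Geometric decay]\label{thm:geometric}
Let an instance satisfy {\rm(H)} and {\rm(X)}, and let $\xi$ be the subgradient in {\rm(X)}. Assume that for some $\gamma>0$,
\begin{equation}\label{eq:sym}
\D_{\xi'}(x_\star,x)\le\gamma\,\D_\xi(x,x_\star)\qquad\text{for all }x\in\X,\ \xi'\in\partial\reg(x).
\end{equation}
Then $a_n=\Oh(q^n)$ for some $q\in(0,1)$. Moreover, for $\alpha=C\delta$ and $\delta\to0$,
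\begin{equation}\label{eq:defect}
\norm{\Wo x_\alpha^\delta-h_\alpha^\delta}=\Oh\bigl(\delta\sqrt{\log(1/\delta)}\bigr).
\end{equation}
\end{theorem}

Condition \eqref{eq:sym} holds for quadratic instances, and more generally if $\reg$ is strongly convex with a Lipschitz continuous gradient.

\begin{proof}
After decreasing $\alpha_0$, we have $G_\alpha=\Oh(\alpha)$ on $(0,\alpha_0]$. By \eqref{eq:dyadic}, halving $\alpha$ then increases $\norm{u_\alpha}^2$ by at most a constant. Comparison with $(x_\star,h_\star)$ gives $\alpha\norm{u_\alpha}^2/2\le\reg(x_\star)+\norm{h_\star}_1$, which is finite by Theorem~\ref{thm:lorentz}. So $u_\alpha$ is bounded on $[\alpha_0/2,\alpha_0]$, and
\begin{equation}\label{eq:log}
\norm{u_\alpha}^2=\Oh(\log(1/\alpha))\qquad\text{as }\alpha\to0.
\end{equation}
By \eqref{eq:count} there is $M\in\N$ with $a_{Mj+1}\le\rho_{Mj+1}\le K\alpha_02^{-j}$ for all $j\in\N$. This proves geometric decay.

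Let $u,v,\eta$ belong to a minimizer $(x,h)$ of $\B_{\alpha,y^\delta}$. Monotonicity of the subdifferentials yields
\begin{align*}
0&\le\inner{\Wo^*(u-u_\alpha)}{x-x_\alpha}+\inner{\eta-\eta_\alpha}{h-h_\alpha}\\
&=-\alpha\norm{u-u_\alpha}^2-\alpha\norm{v-v_\alpha}^2+\inner{v-v_\alpha}{y^\delta-y_\star}.
\end{align*}
Thus $\norm{u-u_\alpha}\le\delta/(2\alpha)$, and \eqref{eq:defect} follows from \eqref{eq:log}.
\end{proof}

\subsection{The quadratic penalty}

We now show that for quadratic instances the rate (H) alone gives more than Theorem~\ref{thm:lorentz}. Estimate \eqref{eq:count} says that $\norm{u_\alpha}^2$ is at least of order $n$ when $\alpha$ is of order $\sqrt n\,a_n$. Analyticity extends this to values of $\alpha$ that are larger by a factor $(\log n)^2$. The indices at which $h_\alpha$ has the correct sign may change with $\alpha$, so the extrapolation is done for a single, suitably chosen coefficient.

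\begin{theorem}[Logarithmic gain]\label{thm:zygmund}
Every quadratic instance with {\rm(H)} satisfies
\[
\sum_n\sqrt n\,(\log n)^2a_n<\infty.
\]
\end{theorem}

\begin{proof}
We may assume that all $a_n$ are positive. Let $\To=\Wo\Wo^*$ and $U(z)=(\To+z)^{-1}h_\star$. This is a holomorphic function on $\mathbb C\setminus(-\infty,0]$ with values in the complexification of $\Hr$. By \eqref{eq:opt} we have $x_\alpha=\Wo^*u_\alpha$, and hence $u_\alpha=(\To+\alpha)^{-1}h_\alpha$. So \eqref{eq:K} gives
\begin{equation}\label{eq:Ueta}
\norm{U(\alpha)+\eta_\alpha}\le2K\qquad(0<\alpha\le\alpha_0).
\end{equation}
If $\mu$ is the spectral measure of $\Wo^*\Wo$ at $x_\star$, then $\norm{U(\alpha)}^2=\int t(t+\alpha)^{-2}d\mu(t)$. This function is nonincreasing in $\alpha>0$, and
\begin{equation}\label{eq:energy}
\int_0^\infty\norm{U(\alpha)}^2\,d\alpha\le\norm{x_\star}^2.
\end{equation}
Set $m_n=\lfloor(\log n)/20\rfloor$ and $\beta_n=m_n^2\sqrt n\,a_n/(576K)$. We claim that there is $n_0$ with
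\begin{equation}\label{eq:claim}
\norm{U(\beta_n)}^2>n/16\qquad\text{for all }n\ge n_0.
\end{equation}
By monotonicity this implies $|\{n\ge n_0\mid\beta_n\ge\alpha\}|\le16\norm{U(\alpha)}^2$. Integrating and using \eqref{eq:energy} then gives $\sum_{n\ge n_0}\beta_n\le16\norm{x_\star}^2$, which proves the theorem.

To show \eqref{eq:claim}, take $n$ so large that $m:=m_n\ge12$, $\sqrt n\,a_n\le4K\alpha_0$ and $n^{1/4}\ge2K$. Write $\beta=\beta_n$ and suppose that $\norm{U(\beta)}^2\le n/16$. Choose orthonormal vectors $\psi_1,\dots,\psi_n$ among the $\pm\phi_\lambda$ with $\inner{\psi_k}{h_\star}=a_k$. For $\operatorname{Re}\zeta>-1$ define
\[
z(\zeta)=\frac{4\beta}{(1+\zeta)^2},\qquad
g_k(\zeta)=\Bigl(\frac2{1+\zeta}\Bigr)^5\bigl(1+\inner{\psi_k}{U(z(\zeta))}\bigr),
\]
where $\inner{\psi_k}{\cdot}$ is extended complex linearly. The functions $g_k$ are holomorphic. We verify three properties, each of which fails for at most $n/4$ indices $k\le n$.

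\emph{Value at $1$.} We have $g_k(1)=1+\inner{\psi_k}{U(\beta)}$. By Bessel's inequality, $|g_k(1)|\ge1/2$ for all but at most $n/4$ indices.

\emph{Boundary values.} Let $\operatorname{Re}\zeta\ge0$, $\omega=1+\zeta$ and $t\ge0$, and factor
\[
\omega^2(t+z(\zeta))=(\sqrt t\,\omega+2\mathrm i\sqrt\beta)(\sqrt t\,\omega-2\mathrm i\sqrt\beta).
\]
Taking real parts shows that each factor has modulus at least $\sqrt t$. Multiplying by $\bar\omega$ and taking imaginary parts shows that each has modulus at least $2\sqrt\beta/|\omega|$. Hence
\[
\frac{t+\beta}{|t+z(\zeta)|}\le|\omega|^2+\frac{|\omega|^4}4\le2|\omega|^4,
\]
and the spectral theorem gives $\norm{U(z(\zeta))}\le2|\omega|^4\norm{U(\beta)}\le|\omega|^4\sqrt n/2$. It follows that
\[
\sum_{k\le n}|g_k(\zeta)|\le\frac{32}{|\omega|^5}\bigl(n+\sqrt n\,\norm{U(z(\zeta))}\bigr)\le\frac{48n}{|1+\zeta|}.
\]
So each $g_k$ has the decay required in Lemma~\ref{lem:extra}, and $\sum_{k\le n}I(g_k)\le24n$. Therefore $I(g_k)\le96$ for all but at most $n/4$ indices.

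\emph{Values at the nodes.} Put $\varepsilon=8K/\sqrt n$. Fix a node $\zeta_j$ of Lemma~\ref{lem:extra} and let $\alpha=z(\zeta_j)$. Since $\zeta_j\ge m/6$, we have $\alpha\le144\beta/m^2=\sqrt n\,a_n/(4K)\le\alpha_0$. By \eqref{eq:K}, at most $(K\alpha/a_n)^2\le n/16$ indices $k\le n$ satisfy $\inner{\psi_k}{h_\alpha}\le0$. For all others, $\inner{\psi_k}{\eta_\alpha}=1$. By \eqref{eq:Ueta}, at most $n/16$ indices satisfy $|\inner{\psi_k}{U(\alpha)+\eta_\alpha}|>\varepsilon$. Thus $|g_k(\zeta_j)|>\varepsilon$ for at most $n/8$ indices $k$, and in total for at most $mn/4$ pairs $(k,j)$. Consequently, for all but at most $n/4$ indices, $|g_k|\le\varepsilon$ at $m$ or more nodes.

Some $k$ has all three properties. Since $e^{5m}\varepsilon\le8Kn^{-1/4}\le4$, Lemma~\ref{lem:extra} yields $1/2\le|g_k(1)|\le100e^{-6}<1/4$. This contradiction proves \eqref{eq:claim}.
\end{proof}

\begin{remark}[Role of ill-posedness]
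If (H) holds and $u_\alpha$ stays bounded, then $h_\star$ is sparse by \eqref{eq:count}. This is the case if the defect is $\Oh(\delta)$. It is also the case for a quadratic instance with surjective $\Wo$, because then $\To$ is invertible.
\end{remark}

\section{Sharpness}\label{sec:sharp}

In this section $(a_n)$ is a given positive nonincreasing null sequence, and $\rho_n$ is defined as before. We construct instances with this profile. Up to Section~\ref{sec:main} they have the following additional properties, which imply the assumptions made in \cite[Section 3]{EH}.

\begin{ass}\mbox{}\label{ass:B}
\begin{enumerate}[label=(B.\arabic*),leftmargin=1.3cm]
\item $\Wo$ is compact and injective, and its range contains every $\phi_\lambda$.
\item $\reg$ is finite, continuous, coercive, strictly convex, and Gateaux differentiable at $x_\star$.
\item $\Y=\R$.
\end{enumerate}
\end{ass}

We write $s_+=\max\{s,0\}$. For $\alpha=C\delta$, comparison with $(x_\star,h_\star)$ shows that
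\begin{equation}\label{eq:apriori}
\reg(x_\alpha^\delta)+\norm{h_\alpha^\delta}_1\le\reg(x_\star)+\norm{h_\star}_1+\delta/(2C).
\end{equation}

\subsection{Auxiliary results}

We start with two elementary facts. Inequalities like the first are standard in nonlinear approximation \cite{DeV}.

\begin{lemma}\label{lem:seq}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item If $(w_n)$ is positive and nondecreasing, then $\sum_nw_n\rho_n\le\frac32\sum_nw_n\sqrt n\,a_n$.
\item If $0<t_{n+1}\le qt_n$ with $q<1$, then $\sum_n\min\{t_n,\alpha^2/t_n\}\le2\alpha/(1-q)$ for all $\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write the tail $(a_k)_{k\ge n}$ as $\sum_{k\ge n}(a_k-a_{k+1})\mathbf 1_{[n,k]}$. The triangle inequality in $\ell^2$ gives $\rho_n\le\sum_{k\ge n}(a_k-a_{k+1})\sqrt k$. Chebyshev's sum inequality gives $\sqrt k\sum_{n\le k}w_n\le\frac32\sum_{n\le k}w_n\sqrt n$. Combine the two estimates and interchange the sums.

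(b) The terms with $t_n\le\alpha$, and those with $t_n>\alpha$, are each dominated by a geometric series with first term $\alpha$ and ratio $q$.
\end{proof}

With a single measurement, the relaxation tends to shrink every unobserved nonzero coefficient by $\alpha$. Infinitely many such errors would destroy the rate (H). The following construction couples the $n$-th coefficient to auxiliary coordinates, which reduce its shrinkage to $\alpha S(\alpha/t_n)$ for a function $S$ that we can choose.

\begin{lemma}[Quadratic construction]\label{lem:quadratic}
Let $J$ be finite or countable. Let $|c_j|\le1/4$ and $d_j>0$ for $j\in J$, with $D:=\sum_jd_j<\infty$, and assume that
\[
S(s):=1-\frac14\sum_{j\in J}\frac{c_jd_j}{d_j+s}\in[0,1]\qquad\text{for all }s>0.
\]
Let $t_n\ge a_n$ with $\sum_nt_n<\infty$. Then there is a quadratic instance with profile $(a_n)$ which satisfies Assumption~\ref{ass:B} and $x_\star\notin\ran(\Wo^*)$, and for which, with $\alpha=C\delta$ and $\delta\to0$,
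\begin{equation}\label{eq:herr}
\norm{h_\alpha^\delta-h_\star}^2=\Oh\Bigl(\delta^2+\sum_n\min\{a_n,\alpha S(\alpha/t_n)\}^2\Bigr).
\end{equation}
If $J$ is finite and $d_j=1$ for all $j$, then in addition
\begin{equation}\label{eq:xerr}
\norm{x_\alpha^\delta-x_\star}^2=\Oh\Bigl(\delta^2+\sum_n\min\{t_n,\alpha^2/t_n\}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The instance.} Let $\Lambda=\N\cup\{(n,j)\mid n\ge2,\ j\in J\}$. Let $\X=\Hr=\ell^2(\Lambda)$ with its standard basis, and let $\Ao h=h_1$. Subscripts now denote coordinates. With the abbreviation $\tau=x_1/a_1$, define $(\Wo x)_1=x_1$ and, for $n\ge2$,
\begin{align*}
(\Wo x)_{n,j}&=\sqrt{t_nd_j}\,x_{n,j}+\tau t_nd_j(c_j+1/4),\\
(\Wo x)_n&=\sqrt{t_n}\,x_n+\tau(a_n+t_n)+\sum_jc_j(\Wo x)_{n,j}.
\end{align*}
Then $\Wo\phi_1\in\ell^1(\Lambda)$, $\Wo\phi_n=\sqrt{t_n}\phi_n$ and $\Wo\phi_{n,j}=\sqrt{t_nd_j}(\phi_{n,j}+c_j\phi_n)$. Hence $\Wo$ is a Hilbert--Schmidt operator. It is injective, because $\Wo x$ determines $x_1$, $x_{n,j}$ and $x_n$ in this order. Define $x_\star\in\X$ by
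\[
(x_\star)_1=a_1,\qquad(x_\star)_n=-\sqrt{t_n},\qquad(x_\star)_{n,j}=-\sqrt{t_nd_j}\,(c_j+1/4).
\]
Then $h_\star=\sum_{n\ge1}a_n\phi_n$. The range of $\Wo$ contains $\phi_n$ and $\phi_{n,j}$ for $n\ge2$. It also contains
\[
a_1\phi_1=\Wo\Bigl(x_\star-\sum_{n\ge2}a_nt_n^{-1/2}\phi_n\Bigr),
\]
where the series converges since $a_n\le t_n$. So Assumption~\ref{ass:B} holds. An identity $x_\star=\Wo^*u$ would force $u_n=-1$ for all $n\ge2$, which is impossible in $\ell^2$.

\emph{The first coordinate.} Let $(x,h)$ be the minimizer, with $u,v,\eta$ as in \eqref{eq:dual}. We have $x=\Wo^*u$, and $u_\lambda=-\eta_\lambda\in[-1,1]$ for $\lambda\ne1$. Since $\Wo\phi_1\in\ell^1$, this gives $x_1=u_1+\Oh(1)$. By \eqref{eq:apriori}, $x_1$ is bounded, and hence so are $u_1$ and $v=u_1+\eta_1$. From $h_1=y^\delta-\alpha v$ and $x_1=h_1-\alpha u_1$ we conclude that
\begin{equation}\label{eq:tau}
h_1=a_1+\Oh(\delta),\qquad\tau=1+\Oh(\delta).
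\end{equation}
In particular, $0\le\tau\le2$ for small $\delta$.

\emph{The other coordinates.} With $x_1$ and $h_1$ fixed, the functional splits into strictly convex functionals of the blocks $\{n\}\cup\{(n,j)\mid j\in J\}$, $n\ge2$. The optimality conditions of such a block are
\begin{equation}\label{eq:block}
x_n=-\sqrt{t_n}\,\eta_n,\qquad x_{n,j}=-\sqrt{t_nd_j}\,(\eta_{n,j}+c_j\eta_n),\qquad h_\lambda=(\Wo x)_\lambda-\alpha\eta_\lambda,
\end{equation}
with a square summable family $\eta_\lambda\in\partial|h_\lambda|$. It suffices to exhibit one solution. Put $s=\alpha/t_n$ and
\[
\Gamma=t_n+\alpha+\alpha\sum_j\frac{c_j^2d_j}{d_j+s},\qquad
r=\max\Bigl\{\tau-1,\ \frac{\tau(\alpha S(s)-a_n)}{\Gamma}\Bigr\},
\]
and insert
\[
\eta_n=\tau-r,\qquad\eta_{n,j}=\frac{d_j}{d_j+s}\Bigl(\frac\tau4+c_jr\Bigr)
\]
into \eqref{eq:block}. We get $(\Wo x)_{n,j}=t_nd_j(\tau/4+c_jr-\eta_{n,j})=\alpha\eta_{n,j}$, and therefore
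\[
h_{n,j}=0,\qquad h_n=\tau\bigl(a_n-\alpha S(s)\bigr)+r\Gamma.
\]
Since $\alpha S(s)\le\Gamma$, we have $\tau-1\le r\le\tau$. So $0\le\eta_n\le1$ and $|\tau/4+c_jr|\le1$. The latter shows that the $\eta_{n,j}$ lie in $[-1,1]$ and are square summable in $j$. By the choice of $r$ we have $h_n\ge0$, and $h_n>0$ implies $r=\tau-1$, that is, $\eta_n=1$. Thus we have found the solution.

\emph{The errors.} The formula for $h_n$ can be written as
\[
h_n=\Bigl(a_n-\alpha S(s)+(\tau-1)\bigl(a_n+\Gamma-\alpha S(s)\bigr)\Bigr)_+.
\]
Here $0\le\Gamma-\alpha S(s)=t_n+\alpha\sum_j(c_j^2+c_j/4)d_j/(d_j+s)\le(1+D)t_n$. It follows that
\[
|h_n-a_n|\le\min\{a_n,\alpha S(s)\}+(2+D)|\tau-1|\,t_n.
\]
Together with \eqref{eq:tau} this proves \eqref{eq:herr}. Finally, $(x-\tau x_\star)_1=0$ and
\[
(x-\tau x_\star)_n=\sqrt{t_n}\,r,\qquad(x-\tau x_\star)_{n,j}=\sqrt{t_nd_j}\,\frac{s}{d_j+s}\Bigl(\frac\tau4+c_jr\Bigr).
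\]
From $\Gamma\ge t_n+\alpha$ we get $|r|\le|\tau-1|+2\min\{1,s\}$. Since $t_n\min\{1,s\}^2=\min\{t_n,\alpha^2/t_n\}$, estimate \eqref{eq:xerr} follows when $J$ is finite and $d_j=1$.
\end{proof}

A general penalty can switch the compensation off abruptly. This removes the logarithms and also yields the rate (X).

\begin{lemma}[Convex construction]\label{lem:convex}
If $\sum_n\sqrt n\,a_n<\infty$, then there is an instance with profile $(a_n)$ which satisfies Assumption~\ref{ass:B}, {\rm(H)} and {\rm(X)}.
\end{lemma}

\begin{proof}
Set $t_n=\rho_n\ge a_n$. This sequence is summable by Lemma~\ref{lem:seq}(a). Let $\Lambda$ consist of $\N$ and one further index $n'$ for each $n\ge2$. On $\X=\Hr=\ell^2(\Lambda)$ with its standard basis, let $\Ao h=h_1$ and
\[
(\Wo x)_1=x_1,\qquad(\Wo x)_n=\sqrt{t_n}\,(x_n+x_{n'}),\qquad(\Wo x)_{n'}=\sqrt{t_n}\,x_{n'}.
\]
Then (B.1) holds. For $x_\star=a_1\phi_1+\sum_{n\ge2}a_nt_n^{-1/2}\phi_n$ we have $h_\star=\sum_na_n\phi_n$. In the variables $f_n=\sqrt{t_n}\,x_n-a_n$ and $g_n=\sqrt{t_n}\,x_{n'}$, define
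\[
\reg(x)=\frac{x_1^2}2+\sum_{n\ge2}\Bigl((t_n-f_n)_++2(t_n-g_n)_++\frac{f_n^2+g_n^2}2\Bigr).
\]
The map $x\mapsto(f,g)$ is affine and continuous into $\ell^1\times\ell^1$. So $\reg$ is finite, continuous and strictly convex. By dominated convergence it has a Gateaux derivative $\xi$ at $x_\star$, where $f=g=0$. If $f_n,g_n\le t_n$ for all $n$, then
\begin{equation}\label{eq:breg}
\D_\xi(x,x_\star)=\frac{(x_1-a_1)^2}2+\sum_{n\ge2}\frac{f_n^2+g_n^2}2.
\end{equation}

The functional $\B_{\alpha,y^\delta}$ is a sum of nonnegative, strongly convex functionals of the blocks $\{1\}$ and $\{n,n'\}$. We minimize each of them. The first block gives $h_1=(1+\alpha)x_1$ and $(1+2\alpha)x_1=y^\delta-\alpha\eta_1$. Thus $x_1$ and $h_1$ equal $a_1+\Oh(\delta)$.

In the block $\{n,n'\}$, let $P$ be the projection onto $[-1,1]$. Minimization in $h$ gives
\begin{align*}
\eta_n&=P\bigl((a_n+f_n+g_n)/\alpha\bigr),&h_n&=a_n+f_n+g_n-\alpha\eta_n,\\
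\eta_{n'}&=P(g_n/\alpha),&h_{n'}&=g_n-\alpha\eta_{n'}.
\end{align*}
The remaining optimality conditions are
\begin{equation}\label{eq:kink}
\eta_n+f_n\in\chi(f_n),\qquad\eta_n+\eta_{n'}+g_n\in2\chi(g_n),
\end{equation}
where $\chi(s)$ equals $\{1\}$, $[0,1]$ or $\{0\}$ for $s<t_n$, $s=t_n$ or $s>t_n$, respectively. We draw four conclusions from \eqref{eq:kink}.
\begin{itemize}
\item Since $\eta_n,\eta_{n'}\le1$, we have $f_n,g_n\ge0$. Then $\eta_n,\eta_{n'}\ge0$, and so $f_n,g_n\le t_n$.
\item If $g_n\ge\alpha$, then $\eta_n+\eta_{n'}+g_n>2$, which is impossible. Hence $g_n<\alpha$ and $h_{n'}=0$.
\item If $f_n>0$, then $\eta_n<1$, so $f_n<\alpha$ and $h_n=0$. If $f_n=0$, then $h_n=(a_n+g_n-\alpha)_+$. In both cases $f_n<\alpha$ and $0\le h_n\le a_n$.
\item If $t_n\ge\alpha$, then $g_n<t_n$ and thus $g_n/\alpha+g_n\ge1$. This gives $g_n\ge\alpha-\alpha^2$ and $h_n\ge a_n-\alpha^2\ge a_n-\alpha t_n$.
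\end{itemize}
In particular, the block minimizers form an element of $\X\times\Hr$, which is the unique minimizer of $\B_{\alpha,y^\delta}$. It satisfies
\[
\sum_{n\ge2}|h_n-a_n|^2\le\alpha^2\sum_nt_n^2+\sum_{\rho_n<\alpha}a_n^2\le\alpha^2\Bigl(\sum_nt_n^2+1\Bigr),\qquad
\sum_{n\ge2}(f_n^2+g_n^2)\le2\alpha\sum_nt_n.
\]
With \eqref{eq:breg} this proves (H) and (X).

To make the penalty coercive, add $(\norm{x-x_\star}-\varrho)_+^2$ with $\varrho^2=1+2\sum_nt_n$. This nonnegative convex term vanishes near $x_\star$ and, for small $\delta$, at the minimizers just found. It therefore changes neither these minimizers nor their Bregman distances.
\end{proof}

\subsection{Main result}\label{sec:main}

We can now characterize the profiles that are compatible with linear convergence.

\begin{theorem}[Sharp converse results]\label{thm:main}
Let $(a_n)_{n\in\N}$ be positive and nonincreasing.
\begin{enumerate}[label=(\roman*)]
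\item It is the profile of an instance with {\rm(H)} if and only if $\sum_n\sqrt n\,a_n<\infty$. The same holds for instances with both {\rm(H)} and {\rm(X)}.
\item It is the profile of a quadratic instance with {\rm(H)} if and only if $\sum_n\sqrt n\,(\log n)^2a_n<\infty$.
\item It is the profile of a quadratic instance with {\rm(H)} and {\rm(X)} if and only if $a_n=\Oh(q^n)$ for some $q\in(0,1)$.
\end{enumerate}
In each case the instance can be chosen to satisfy Assumption~\ref{ass:B}.
\end{theorem}

\begin{proof}
The conditions are necessary by Theorems~\ref{thm:lorentz}, \ref{thm:zygmund} and~\ref{thm:geometric}. Sufficiency in (i) is Lemma~\ref{lem:convex}.

For (ii), apply Lemma~\ref{lem:quadratic} with a family $(c_j,d_j)$ that consists of $32$ copies of each pair
\[
\Bigl(\frac{(-1)^l}{2\pi(2l+1)},\ \frac1{(2l+1)^2}\Bigr),\qquad l=0,1,2,\dots.
\]
The Leibniz series and the partial fraction expansion of the hyperbolic secant give
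\[
S(s)=1-\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{(2l+1)(1+s(2l+1)^2)}
=\frac4\pi\sum_{l\ge0}\frac{(-1)^l(2l+1)}{(2l+1)^2+1/s}
=\frac1{\cosh\bigl(\pi/(2\sqrt s)\bigr)},
\]
which lies in $[0,1]$. Take $t_n=\rho_n(1+\log n)^2\ge a_n$. This sequence is summable by Lemma~\ref{lem:seq}(a). If $\rho_n\ge\alpha$, then $\sqrt{t_n/\alpha}\ge\log n$ and $S(\alpha/t_n)\le2/n$. Hence the sum in \eqref{eq:herr} is at most
\[
\sum_n\frac{4\alpha^2}{n^2}+\sum_{\rho_n<\alpha}a_n^2\le8\alpha^2,
\]
and (H) follows.

For (iii), take $16$ copies of the pair $(1/4,1)$, so that $S(s)=s/(1+s)$. Take $t_n=Mq^n$ with $M$ so large that $t_n\ge a_n$. Then $\min\{a_n,\alpha S(\alpha/t_n)\}\le\min\{t_n,\alpha^2/t_n\}$. By Lemma~\ref{lem:seq}(b), the sum in \eqref{eq:herr} is $\Oh(\alpha^2)$ and the sum in \eqref{eq:xerr} is $\Oh(\alpha)$. This proves (H) and (X).
\end{proof}

\begin{corollary}[Failure of the classical conditions]\label{cor:counter}
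There is a quadratic instance which satisfies Assumption~\ref{ass:B}, {\rm(H)} and {\rm(X)} and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Neither of the two inclusions in \eqref{eq:source} has a solution.
\item The support of $h_\star$ is infinite, and $\Ao$ is not injective on the span of any two basis elements.
\item For $\alpha=C\delta$ and all data with $\norm{y^\delta-y_\star}\le\delta$, we have $\norm{\Wo x_\alpha^\delta-h_\alpha^\delta}\asymp\delta\sqrt{\log(1/\delta)}$ as $\delta\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the instance from the proof of Theorem~\ref{thm:main}(iii) with $a_n=2^{-n}$. Then $x_\star\notin\ran(\Wo^*)$, $\partial\norm{h_\star}_1=\emptyset$, and $\Ao$ has rank one. This gives (a) and (b). The upper bound in (c) is \eqref{eq:defect}. For the lower bound, let $u,v,\eta$ belong to the minimizer. By (H), $v$ is bounded and
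\[
\norm\eta^2\ge|\supp(h_\alpha^\delta)|\ge|\{n\mid2^{-n}>c\delta\}|.
\]
Hence $\norm u\ge\norm\eta-\norm{\Ao^*v}$ is at least a constant multiple of $\sqrt{\log(1/\delta)}$ for small $\delta$.
\end{proof}

\begin{remark}[Relation to the earlier converse]
By \eqref{eq:apriori}, both rates in Corollary~\ref{cor:counter} extend to all $\delta>0$. We read \cite[Theorem 3.4]{EH} under the standing assumptions of its section. The instance then satisfies item (iii) of that theorem and violates items (i), (ii) and (iv). In the proof given there, the step from (iii) to (iv) uses an element $u$ with $\Wo^*u\in\partial\reg(x_\star)$, which need not exist. In addition, the proof of \cite[Lemma 3.1]{EH} infers a strictly positive directional derivative from uniqueness of a minimizer, which fails for a smooth strictly convex penalty. The sufficiency results \cite[Theorems 2.7 and 2.8]{EH} are not affected.
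\end{remark}

\subsection{Example with a prescribed forward operator}

The operators above were built from the profile. We finally show that linear convergence without sparsity does not require a special forward operator, provided that $\Ao=\mathrm{Id}$ and the basis may be chosen. The basis we use differs from the singular basis of $\Wo$ by one reflection.

\begin{theorem}[Prescribed operator]\label{thm:given}
Let $\Wo$ be compact and injective with dense range in the infinite-dimensional space $\Hr$, and let $\Ao=\mathrm{Id}$. Let $(t_n)$ be a sequence of eigenvalues of $\To=\Wo\Wo^*$ with $\sup_nt_{n+1}/t_n<1$, and let $(a_n)$ be positive and nonincreasing with $a_n=\Oh(t_n)$. Then there are an orthonormal basis contained in $\ran(\Wo)$ and $x_\star\in\X$ such that the resulting quadratic instance has profile $(a_n)$ and satisfies {\rm(H)} and {\rm(X)}.
\end{theorem}

\begin{proof}
Choose an orthonormal eigenbasis $(e_\lambda)_{\lambda\in\Lambda}$ of $\To$ with $\N\subseteq\Lambda$ and $\To e_n=t_ne_n$. Set $\hat h=\sum_na_ne_n$. For $n_0\ge2$ large enough there is $\gamma\in\R$ such that
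\[
h_\star:=\gamma e_1-\sum_{n\ge n_0}t_ne_n
\]
has the same norm as $\hat h$. Let $w=(h_\star-\hat h)/\norm{h_\star-\hat h}$ and $\phi_\lambda=e_\lambda-2\inner{w}{e_\lambda}w$. This reflection maps $\hat h$ to $h_\star$, so $h_\star=\sum_na_n\phi_n$. By Picard's criterion, $h_\star$ and $\hat h$ lie in $\ran(\Wo)$, and hence so does every $\phi_\lambda$. Let $x_\star=\Wo^{-1}h_\star$.

Minimizing \eqref{eq:relaxed} in $x$ shows that $x_\alpha^\delta=\Wo^*(\To+\alpha)^{-1}h_\alpha^\delta$, where $h_\alpha^\delta$ minimizes the $1$-strongly convex functional
\[
F(h)=\frac12\norm{h-y^\delta}^2+\alpha\norm h_1+\frac\alpha2\inner{h}{(\To+\alpha)^{-1}h}.
\]
Put $\tilde h=\sum_{t_n\ge\alpha}a_n\phi_n$ and $\tilde\eta=\sum_{t_n\ge\alpha}\phi_n\in\partial\norm{\tilde h}_1$. Then $\norm{\tilde h-h_\star}=\Oh(\alpha)$. With $\tilde e=\sum_{t_n\ge\alpha}e_n$ and $U(\alpha)=(\To+\alpha)^{-1}h_\star$ we have
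\[
\norm{\tilde\eta-\tilde e}\le2\sum_n|\inner{w}{e_n}|<\infty,\qquad
\norm{U(\alpha)+\tilde e}\le\frac{|\gamma|}{t_1}+n_0+\sum_n\min\Bigl\{\frac{t_n}\alpha,\frac\alpha{t_n}\Bigr\}.
\]
By Lemma~\ref{lem:seq}(b), $\tilde\eta+U(\alpha)$ is therefore bounded uniformly in $\alpha$. So the subgradient
\[
\tilde h-y^\delta+\alpha\bigl(\tilde\eta+U(\alpha)\bigr)+\alpha(\To+\alpha)^{-1}(\tilde h-h_\star)\in\partial F(\tilde h)
\]
has norm $\Oh(\delta)$. Strong convexity gives $\norm{h_\alpha^\delta-\tilde h}=\Oh(\delta)$, which proves (H). Finally,
\[
x_\alpha^\delta-x_\star=\Wo^*(\To+\alpha)^{-1}(h_\alpha^\delta-h_\star)-\alpha(\Wo^*\Wo+\alpha)^{-1}x_\star.
\]
The first term has norm at most $\norm{h_\alpha^\delta-h_\star}/(2\sqrt\alpha)=\Oh(\sqrt\delta)$. The squared norm of the second is at most $\alpha^2\gamma^2/t_1^3+\sum_n\min\{t_n,\alpha^2/t_n\}=\Oh(\alpha)$. This proves (X).
\end{proof}

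A sequence $(t_n)$ as in the theorem always exists, because the eigenvalues of $\To$ are positive and tend to zero. Consider for example the integration operator on $L^2[0,1]$, which underlies the numerical experiment in \cite{EH}. Here the eigenvalues are $4/(\pi^2(2k-1)^2)$, $k\in\N$. For any $q\in(0,1)$, the indices $k_n=n+\lceil q^{-n/2}\rceil$ give $t_n\asymp q^n$ and $\sup_nt_{n+1}/t_n<1$. Thus this one operator already realizes, in suitable bases, every profile allowed by Theorem~\ref{thm:main}(iii).

\section{Conclusion}

For relaxed $\ell^1$ co-regularization with $\alpha=C\delta$, linear convergence requires neither the source condition, nor restricted injectivity, nor sparsity of the indirect data. It does require decay of the ordered coefficients, and Theorem~\ref{thm:main} identifies the strongest decay that follows independently of the operators. For general convex penalties this is membership in $\ell^{2/3,1}$. The quadratic penalty adds two logarithms, and it leads to geometric decay once the Bregman rate is required as well. In the last case the defect can exceed the noise level by a factor of order $\sqrt{\log(1/\delta)}$, but not by more.

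These results characterize the profiles that occur for some instance. They do not describe the set of linearly recoverable signals for a fixed forward operator and a fixed basis, such as the Radon transform with wavelets. That problem, and the effect of other parameter choices, remain for future work.

\end{document}
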